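\documentclass[12pt,reqno]{amsart}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mone}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\title[DNNs for Functions with Many Pieces]{Deep Neural Networks Learn Non-Smooth Functions\\ with Many Pieces at Sharp Rates}
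\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how accurately deep neural networks (DNNs) estimate a function on $[0,1]^D$ that is $\beta$-smooth on each of $M$ pieces, every piece being bounded by $J$ hypersurfaces of smoothness $\alpha$. Imaizumi and Fukumizu bounded the error of the least square estimator by $M^2J^2(\log n)^2$ times the minimax rate for fixed $M$ and $J$. For ReLU networks of bounded depth, we remove the logarithm, lower both powers, and prove lower bounds in which $M$ and $J$ may grow with $n$. For disjoint pieces and $\alpha\le 2$, the bounds agree up to a constant for all $n$, $M$ and $J\ge2$, and they do not depend on $J$. For $\alpha>2$, a piece costs only as much as $J^{\kappa}$ separate hypersurfaces with $\kappa<1$, and in every dimension DNNs attain the best exponent $\kappa$ available to any estimator. This exponent equals $1-2/\alpha$ for $D=2$ and is strictly larger for $D\ge4$.
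\end{abstract}

\maketitle

\section{Introduction}

Functions with jumps are a standard setting in which \textit{deep neural networks} (DNNs) provably outperform kernel and series methods. The basic result is due to Imaizumi and Fukumizu \cite{IF19}. They consider a regression function on $[0,1]^D$ built from $M$ functions of smoothness $\beta$, each restricted to a piece bounded by $J$ hypersurfaces of smoothness $\alpha$. Their Theorem 1 bounds the squared error of the least square estimator by ReLU networks, from $n$ observations, by a constant times
\begin{align}
M^2J^2\max\bigl\{n^{-2\beta/(2\beta+D)},\,n^{-\alpha/(\alpha+D-1)}\bigr\}(\log n)^2. \label{eq:old}
\end{align}
Their minimax lower bound contains only the maximum.

The theory has since developed in two directions. For non-smooth functions, the constructions of \cite{PV18,IF19} have been extended to other activation functions and other kinds of pieces \cite{IF22,KP26}. These rates lose a logarithm or a small power of $n$. For globally smooth functions, the logarithm has been removed, by Ou and B\"olcskei \cite{OB24} for univariate Lipschitz functions and by Nagler \cite{N26} for all H\"older classes.

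These results do not tell us the statistical cost of the \textit{number} of pieces and hypersurfaces. An image may contain many objects, and the outline of an object may have many corners. When $M$ and $J$ grow with $n$, the gap between \eqref{eq:old} and the lower bound is polynomial.

This paper treats $n$, $M$ and $J$ together. For disjoint pieces, we show that the error of the least square estimator is at most a constant times
\begin{align*}
n^{-\frac{2\beta}{2\beta+D}}+\Bigl(\frac Mn\Bigr)^{\frac{2\beta}{2\beta+D-\min\{\alpha,1\}}}+M\Bigl(\frac{J^{\kappa}}{n}\Bigr)^{\frac{\alpha}{\alpha+D-1}},
\end{align*}
where $\kappa=0$ for $\alpha\le2$ and $\kappa<1$ for every $\alpha$. Overlapping pieces are also covered. Describing the $J$ hypersurfaces one by one would give $\kappa=1$. The improvement comes from a geometric fact: at a given accuracy, most parts of most of the hypersurfaces can be discarded.

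Our contributions are the following.
\begin{itemize}
\item We improve each of the factors $M^2$, $J^2$ and $(\log n)^2$ in \eqref{eq:old} (Theorem \ref{thm:upper}). For fixed $M$ and $J$, DNNs attain the minimax rate exactly, with fewer parameters than in \cite{IF19} by a factor $\log n$. Table \ref{table:arch} gives the architecture.
\item We prove a lower bound with three corresponding terms (Theorem \ref{thm:lower}). For disjoint pieces and $J\ge2$, it matches the upper bound up to a constant if $\alpha\le2$ or if $J$ is bounded, and up to $J^{\epsilon}$ if $D=2$.
\item We prove that DNNs attain the optimal exponent of $J$ for all $\alpha$ and $D$ (Theorem \ref{thm:exponent}). For $\alpha>2$ we show that this exponent depends on the dimension (Proposition \ref{prop:dim}), although we do not determine its value for $D\ge3$.
\end{itemize}
The supplementary material contains the proofs.

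\begin{table}[htbp]
\begin{center}\begin{small}
\begin{tabular}{lc}
\toprule
\textsc{Element} & \textsc{Order}\\
\midrule
Layers & independent of $n$, $M$ and $J$\\
Non-zero parameters & $nr_n/\log n$\\
Magnitude of parameters & polynomial in $n$\\
\bottomrule
\end{tabular}
\end{small}\end{center}
\caption{An architecture attaining the rate $r_n$ defined in \eqref{eq:rate}.\label{table:arch}}
\end{table}

\subsection{Notation}
Let $I:=[0,1]$, $[z]:=\{1,\dots,z\}$ and $a_+:=\max\{a,0\}$. The vector $x$ without its $i$-th entry is $x_{-i}$, the indicator of a set $R$ is $\mone_R$, and $\vol$ is the Lebesgue measure. We abbreviate
\[
d:=D-1,\qquad \gamma:=\min\{\alpha,1\},\qquad \bar\alpha:=\min\{\alpha,2\}.
\]
Constants, including those in $\lesssim$ and $\asymp$, may depend on $\alpha,\beta,D$, on the quantities $F,\sigma,P_X$ introduced below, and on fixed exponents such as $\kappa$. They never depend on $n$, $M$, $J$, the overlap $K$, or the true function.

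\section{Regression with Many Pieces}

\subsection{Regression Problem}
Let $D\ge2$ and $n\ge2$. We observe independent pairs $(X_i,Y_i)\in I^D\times\R$ with
\[
Y_i=f^*(X_i)+\xi_i,\qquad i\in[n].
\]
The noise $\xi_i$ is centered Gaussian with variance $\sigma^2>0$ and is independent of $X_i$. The law $P_X$ of $X_i$ has a density bounded above and away from zero. The loss of an estimator $\hat f$ is $\|\hat f-f^*\|^2_{L^2(P_X)}$.

\subsection{Definition of Piecewise Smooth Functions}
We use the class of \cite{IF19}. To make the dependence on $M$ and $J$ meaningful, we fix a radius $F\ge2$.

\textbf{(i). Smooth Functions.}
For $s>0$, the H\"older ball $H^s_F(I^p)$ consists of the functions whose derivatives up to order $r=\lceil s\rceil-1$ are bounded by $F$, and whose derivatives of order $r$ are $(s-r)$-H\"older continuous with constant $F$.

\textbf{(ii). Pieces.}
A \textit{basis piece} is a set $\{x\in I^D:\pm x_i\ge h(x_{-i})\}$ with $i\in[D]$ and $h\in H^\alpha_F(I^d)$. A \textit{piece} is an intersection of $J$ basis pieces, and $\mR_{\alpha,J}$ is the family of all pieces. In \cite{IF19}, a basis piece must also be the trace on $I^D$ of an embedded ball. This holds automatically, as one sees by shearing a large smooth convex body with a flat face by an extension of $h$.

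\textbf{(iii). Piecewise Smooth Functions.}
For $K\in[M]$, let
\[
\mF^K_{M,J,\alpha,\beta}:=\Bigl\{f=\sum_{m\in[M]}f_m\mone_{R_m}:\ f_m\in H^\beta_F(I^D),\ R_m\in\mR_{\alpha,J},\ \sum_{m}\mone_{R_m}\le K,\ |f|\le F\Bigr\},
\]
where the last two inequalities are required almost everywhere. If $K=1$, the pieces are disjoint and the bound on $|f|$ is automatic. If $K=M$, the overlap is unrestricted, and every function considered in \cite{IF19} belongs to the class for some $F$.

\section{Estimator with DNNs and Theoretical Analysis}

\subsection{Network Model}
Let $\eta(u):=u_+$ be the ReLU activation, applied coordinatewise. A network with $L$ layers and parameters $(A_l,b_l)_{l\in[L]}$ computes
\[
x^{(1)}:=x,\qquad x^{(l+1)}:=\eta(A_lx^{(l)}+b_l)\quad(l<L),\qquad g(x):=A_Lx^{(L)}+b_L.
\]
Its \textit{size} is the number of non-zero entries of all $A_l$ and $b_l$. We write $\mF_{NN}(S,B,L)$ for the set of functions $g:I^D\to[-F,F]$ computed by networks of size at most $S$, with at most $L$ layers and all entries in $[-B,B]$.

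\subsection{Least Square Estimator}
We consider a measurable choice of
\[
\hat f\in\argmin_{f\in\mF_{NN}(S,B,L)}\ \frac1n\sum_{i\in[n]}(Y_i-f(X_i))^2 .
\]
To state its rate, we define two exponents
\[
\kappa_0:=\Bigl(1-\frac2\alpha\Bigr)_+,\qquad \kappa_1:=\frac{d(\alpha-2)_+}{2+d(\alpha-2)_+}.
\]
They satisfy $\kappa_0\le\kappa_1<1$, and $\kappa_0=\kappa_1$ if $\alpha\le2$ or $D=2$. For $\kappa\ge0$, put
\begin{align}
\delta_n(\kappa)&:=\min\Bigl\{\Bigl(\frac{J^\kappa}{n}\Bigr)^{\frac{\alpha}{\alpha+d}},\ n^{-\frac{\bar\alpha}{\bar\alpha+d}}\Bigr\},\notag\\
r_n(\kappa)&:=\min\Bigl\{1,\ \Bigl(\frac{K^{D/\beta}}{n}\Bigr)^{\frac{2\beta}{2\beta+D}}+\Bigl(\frac{K^{(D-\gamma)/\beta}M}{n}\Bigr)^{\frac{2\beta}{2\beta+D-\gamma}}+M\delta_n(\kappa)\Bigr\}.\label{eq:rate}
\end{align}

\begin{theorem}\label{thm:upper}
Fix $\kappa>\kappa_1$. There are constants $c_1,s,L_1,C_1$ with the following property. For any $n\ge2$, $M,J\in\N$ and $K\in[M]$, choose
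\begin{enumerate}
\item[(i)] $S=\lceil c_1nr_n(\kappa)/\log n\rceil$,
\item[(ii)] $B=n^s$,
\item[(iii)] $L=L_1$.
\end{enumerate}
Then, for every $f^*\in\mF^K_{M,J,\alpha,\beta}$ and $t>0$,
\[
\|\hat f-f^*\|^2_{L^2(P_X)}\le C_1\Bigl(r_n(\kappa)+\frac tn\Bigr)
\]
with probability at least $1-3e^{-t}$. In particular, the loss is $\lesssim r_n(\kappa)$ in expectation, and also with probability at least $1-3n^{-2}$.
\end{theorem}

The proof has two main ingredients. One is a pruning lemma for the maximum of $J$ smooth functions, which uses a qualitative form of Yomdin's discrete Remez inequality \cite{Yom11}. The other converts a tree code of $\Lambda$ bits, of the kind studied in \cite{CDDD01}, into a network of size about $\Lambda/\log n$. It adapts Yarotsky's idea of caching recurring local patterns \cite{Yar17} and the decomposition into small subtrees familiar from succinct data structures.

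The three terms of \eqref{eq:rate} have different origins. The first is the cost of the smooth functions away from the boundaries. The second is their cost near the boundaries, where a small cube may meet many pieces. It can dominate: for $D=2$, $\beta=K=1$, $\alpha=9$, $J=2$ and $M\asymp n^{2/5}$, it has order $n^{-2/5}$, while the other two have order $n^{-1/2}$. The third is the cost of locating the $M$ pieces. It does not depend on $J$ if $\alpha\le2$. If $\alpha>2$, the cost per piece increases with $J$ until it reaches $n^{-2/(D+1)}$, the rate for convex sets.

We may always take $\kappa<1$. Then, even for $K=M$, each term of \eqref{eq:rate} carries a power of $M$ below two, a power of $J$ below one, and no logarithm.

\section{Discussion: How sharp is the rate?}

\subsection{Optimality of the DNN Estimator}
The next theorem bounds the risk of an arbitrary estimator $\bar f$ from below.

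\begin{theorem}\label{thm:lower}
There is a constant $c_2>0$ such that, for all $n\ge2$, $M\in\N$, $K\in[M]$ and $J\ge2$,
\begin{align*}
&\inf_{\bar f}\sup_{f^*\in\mF^K_{M,J,\alpha,\beta}}\Ep_{f^*}\|\bar f-f^*\|^2_{L^2(P_X)}\\
&\qquad\ge c_2\min\Bigl\{1,\ \Bigl(\frac{K^{D/\beta}}{n}\Bigr)^{\frac{2\beta}{2\beta+D}}+\Bigl(\frac{M}{n}\Bigr)^{\frac{2\beta}{2\beta+D-\gamma}}+M\delta_n(\kappa_0)\Bigr\}.
\end{align*}
The same holds for $J=M=1$.
\end{theorem}

The proof applies Assouad's method to three families of functions.

If $M\le n^{\gamma/(2\beta+D)}$, the second term of \eqref{eq:rate} is at most the first. If $J\ge n^{d/(d+2)}$, then $\delta_n(\kappa)=\delta_n(\kappa_0)$ for all $\kappa\ge\kappa_0$. Comparing the two theorems therefore gives the following.

\begin{corollary}\label{cor:sharp}
For fixed $M$ and $J$, the estimator $\hat f$ attains the minimax rate
\[
\max\{n^{-2\beta/(2\beta+D)},n^{-\alpha/(\alpha+D-1)}\}
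\]
up to a constant. Next, let $M$ and $J\ge2$ vary with $n$, and suppose that $K$ is bounded or that $M\le n^{\gamma/(2\beta+D)}$.
\begin{enumerate}
\item[(i)] If $\alpha\le2$, or $J$ is bounded, or $J\ge n^{d/(d+2)}$, then the minimax risk and the maximal risk of $\hat f$ both have order $r_n(\kappa_0)$.
\item[(ii)] If $D=2$, then for each $\epsilon>0$ and a suitable $\kappa$, both lie between constant multiples of $r_n(\kappa_0)$ and $J^\epsilon r_n(\kappa_0)$.
\end{enumerate}
\end{corollary}

\subsection{Optimality of the Exponent of $J$}
For $\alpha>2$ and $D\ge3$ we have $\kappa_0<\kappa_1$. We can still show that no method achieves a better exponent than DNNs. Let $\kappa^*$ be the infimum of all $\kappa\ge0$ for which there is a constant $C$ with
\begin{align}
\inf_{\bar f}\sup_{R\in\mR_{\alpha,J}}\Ep_{\mone_R}\|\bar f-\mone_R\|^2_{L^2(P_X)}\le C\Bigl(\frac{J^\kappa}{n}\Bigr)^{\frac{\alpha}{\alpha+d}}\quad\text{for all $n$ and $J$.}\label{eq:kstar}
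\end{align}
Thus $\kappa^*$ is the best exponent for the easier problem of estimating the indicator of a single piece.

\begin{theorem}\label{thm:exponent}
We have $\kappa_0\le\kappa^*\le\kappa_1$, and Theorem \ref{thm:upper} holds for every $\kappa>\kappa^*$.
\end{theorem}

The proof shows that a family of hypersurfaces which cannot be pruned generates a large packing, and is therefore hard for every estimator.

One might expect $\kappa^*=\kappa_0$ in all dimensions. A construction modeled on Elekes's grid of points and lines \cite{El02} shows that this is false.

\begin{proposition}\label{prop:dim}
If $\alpha>2$ and $D\ge4$, then
\[
\kappa^*\ge\Bigl(1-\frac2\alpha\Bigr)\Bigl(1+\frac{D-3}{(D-2)(D\alpha-2)}\Bigr)>\kappa_0 .
\]
\end{proposition}

\subsection{Interpretation and Related Studies}
The boundary of a piece is described by maxima of smooth functions. A single function in $H^\alpha_F(I^d)$ has metric entropy of order $\delta^{-d/\alpha}$ at accuracy $\delta$. For $\alpha\ge2$, a maximum of arbitrarily many is semiconvex and has entropy of order $\delta^{-d/2}$ \cite{Br76}. For $\alpha\le2$, taking maxima does not increase the order of the entropy, a fact also used in optimal transport \cite{HSM24}. The rates for estimating one smooth or one convex set are classical \cite{KT93,MT95}. Our results on $J$ describe the passage between these two cases for $\alpha>2$.

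The reason for sublinear growth is as follows. If two functions attain the maximum in many common subcubes of a cube, their difference has many zeros and is small together with its derivatives. A group of such functions can be replaced by a few of its members. Every other function attains the maximum in few subcubes and can be ignored elsewhere.

For a fixed number of hypersurfaces, the class of \cite{IF22} is contained, up to null sets, in one of our classes with $K=1$. Hence Theorem \ref{thm:upper} removes the logarithm for ReLU networks in that setting too.

\section{Conclusion}
We have bounded the error of least square DNNs for piecewise smooth functions without logarithmic loss, uniformly in the numbers of pieces and hypersurfaces. For disjoint pieces, the dependence on $n$ and $M$ is optimal up to a constant, and the exponent of $J$ is the best possible.

Three questions remain open. We do not know the value of $\kappa^*$ for $\alpha>2$ and $D\ge3$. We do not know whether Theorem \ref{thm:upper} holds at $\kappa=\kappa^*$ for $\alpha>2$. Finally, the second terms of our two bounds differ by a power of $K$, which can matter when $K$ is unbounded and $M>n^{\gamma/(2\beta+D)}$.

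\newpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Additional definitions}

\textbf{Cubes and Trees.}
In a cube $I^p$, let $\mQ_k$ be the set of closed dyadic cubes of \textit{level} $k$, that is, of side $2^{-k}$. For a dyadic cube $Q$, we write $\ell(Q)$ for its side, $Q^+$ for its parent, $y_Q:Q\to I^p$ for the natural affine rescaling, and $\|f\|_Q:=\sup_Q|f|$. For $f\in H^s_F(I^p)$, let $T_Qf$ be the Taylor polynomial of degree $\lceil s\rceil-1$ at the center of $Q$, so that $\|f-T_Qf\|_Q\lesssim\ell(Q)^s$. When we speak of the cube containing a point, we ignore the null set of dyadic faces.

A \textit{tree} $\mT$ is a finite set of dyadic cubes which contains $I^p$ and the parent of each of its other members. Given polynomials $(P_Q)_{Q\in\mT}$, the \textit{tree function} is $x\mapsto P_Q(x)$, where $Q$ is the smallest member of $\mT$ containing $x$. Its \textit{cost at accuracy} $\delta$ is
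\[
\Lambda:=\sum_{Q\in\mT\setminus\{I^p\}}\log_2\bigl(2+\|P_Q-P_{Q^+}\|_Q/\delta\bigr).
\]
Suppose that all levels in $\mT$ are at most $k$. Suppose also that, for fixed $a,s>0$, level $i$ has $\lesssim N2^{-a(k-i)}$ cubes, and that the mean of $\|P_Q-P_{Q^+}\|_Q/\delta$ over them is $\lesssim2^{s(k-i)}$. Then Jensen's inequality gives
\begin{align}
\Lambda\lesssim\sum_{i\le k}N2^{-a(k-i)}(k-i+1)\lesssim N.\label{eq:cost}
\end{align}

\textbf{Selections.}
The \textit{envelope} of $h_1,\dots,h_J\in H^\alpha_1(I^d)$ is $\bar h:=\max_jh_j$. A \textit{selection} is a finite set $\mA$ of pairs $(j,Q)$, with $j\in[J]$ and $Q$ a dyadic cube, whose cubes cover $I^d$. Its error is
\[
e_\mA(x):=\min\{\bar h(x)-h_j(x)+\ell(Q)^\alpha:\ (j,Q)\in\mA,\ x\in Q\}.
\]
We call $\kappa\ge0$ \textit{admissible} if, for all $J$, all such $h_1,\dots,h_J$ and all $k\ge0$, there is a selection with cubes of level at most $k$ such that
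\[
|\mA|\lesssim J^\kappa2^{kd}\qquad\text{and}\qquad\int_{I^d}e_\mA\lesssim2^{-k\alpha}.
\]

\textbf{Tame Networks.}
Networks are \textit{tame} if their depth is $O(1)$ and their parameters are bounded by $n^{O(1)}$. The identity $u=\eta(u)-\eta(-u)$ carries a value through a layer at constant size. Hence tame networks can be run in parallel, and composed a bounded number of times, with sizes adding up to a constant factor. We use three building blocks.
\begin{enumerate}
\item[(a)] The function $\eta(1-\tau^{-1}\sum_i(\eta(a_i-x_i)+\eta(x_i-b_i)))$ equals $1$ on the box $\prod_i[a_i,b_i]$ and $0$ at distance at least $\tau$ from it.
\item[(b)] If $\chi\in\{0,1\}$ and $|u|\le A$, then $\chi u=\eta(u-A(1-\chi))-\eta(-u-A(1-\chi))$.
\item[(c)] For fixed $c,\epsilon>0$, a fixed polynomial can be evaluated to accuracy $n^{-c}$, on inputs bounded by $n^c$, by a tame network of size $\lesssim n^\epsilon$.
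\end{enumerate}
Block (c) follows by rescaling and composition from \cite[Lemma A.3]{PV18}. That lemma states that, for fixed $\theta>0$ and all $\tau\in(0,1/2)$, the product on $[-1,1]^2$ is approximated within $\tau$ by a network of bounded depth, size $O(\tau^{-\theta})$, and parameters bounded by $\tau^{-O(1)}$.

\section{Proof of Theorem \ref{thm:upper}}

We first convert tree functions into networks and prune envelopes. We then approximate $f^*$ and bound the stochastic error.

\subsection{Convert tree functions into DNNs}

\begin{lemma}\label{lem:tree}
Fix $p,r\in\N$ and $c,\epsilon>0$. Consider a tree function on $I^p$ with $\deg P_Q\le r$, $\ell(Q)\ge n^{-c}$ and $\|P_Q\|_Q\le n^c$ for all $Q\in\mT$. Let $\Lambda$ be its cost at accuracy $\delta\in[n^{-c},n^c]$. Then a tame network of size $\lesssim\Lambda/\log n+n^\epsilon$ approximates it within $C(p,r)\delta$ outside a set of measure at most $n^{-c}$.
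\end{lemma}

\begin{proof}
\textit{Step 1. Rounding.} Put $\tilde P_{I^p}:=P_{I^p}$. Going down the tree, let $z_Q$ be obtained from the polynomial $\delta^{-1}(P_Q-\tilde P_{Q^+})\circ y_Q^{-1}$ by rounding its coefficients to integers, and set
\[
\tilde P_Q:=\tilde P_{Q^+}+\delta\,z_Q\circ y_Q .
\]
Then $\|\tilde P_Q-P_Q\|_Q\le C(p,r)\delta$ for every $Q$. By equivalence of norms, the coefficients of $z_Q$ are $\lesssim1+\|P_Q-P_{Q^+}\|_Q/\delta$. Fix a prefix code which spends $\lesssim\log(2+|z|)$ bits on an integer $z$. Let $b_Q$ be $2^p$ plus the code length of $z_Q$, and let $b_{I^p}:=0$. We have $\sum_Qb_Q\lesssim\Lambda$.

\textit{Step 2. Cutting the tree.} Let $b:=2^{-p-1}\epsilon\log_2n$. Going up the tree, define the load of $Q$ as $b_Q$ plus the loads of its unmarked children, and mark $Q$ if its load exceeds $b$. Mark the root as well. The \textit{block} of a marked cube $V$ consists of $V$ and the descendants reached from it through unmarked cubes only. The blocks partition $\mT$, and the load of $V$ is the sum of $b_Q$ over its block. Hence there are $\lesssim1+\Lambda/\log n$ marked cubes.

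The \textit{pattern} of a block is the tree of the cubes $y_V(Q)$, with $Q$ in the block, labelled by $z_Q$ for $Q\ne V$. It can be encoded by listing, for each cube, its label and $2^p$ bits indicating which children are present. Each unmarked child of $V$ has load at most $b$, so this takes at most $2^p(b+1)$ bits. Thus there are $\lesssim n^{\epsilon/2}$ distinct patterns, each with $\lesssim\log n$ cubes.

Number the patterns, and let $\iota(V)$ be the number of the pattern of $V$. For $Q$ in the block of $V$ and $q=y_V(Q)$, the polynomial
\[
U_{\iota(V),q}:=(\tilde P_Q-\tilde P_V)\circ y_V^{-1}
\]
is determined by $\iota(V)$ and $q$. Its coefficients are $n^{O(1)}$, since it is bounded by $n^{O(1)}$ on a cube of side at least $n^{-c}$.

\textit{Step 3. The network.} Let $\tau:=n^{-2c}/(2p)$, and exclude the points within $\tau$ of a hyperplane of the finest dyadic grid used by $\mT$. They form a set of measure at most $n^{-c}$. At all other points, block (a) computes the indicators of the cubes of $\mT$ exactly.

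For a marked cube $V$, let $\Psi_V(x)$ be the vector consisting of $\iota(V)$, $y_V(x)$ and the coefficients of $\tilde P_V\circ y_V^{-1}$. It is affine in $x$. Let $V^-$ be the nearest marked proper ancestor of $V$, with $\Psi_{V^-}:=0$ for the root. The sum
\[
\sum_{V\text{ marked}}\mone_V(x)\bigl(\Psi_V(x)-\Psi_{V^-}(x)\bigr)
\]
telescopes to $\Psi_V(x)$ for the smallest marked $V$ containing $x$. By (a) and (b), it is computed with constant size per marked cube.

The smallest $Q\in\mT$ containing $x$ lies in the block of this $V$. With $y=y_V(x)$, a second telescoping sum, over the patterns $\iota$ and their non-root cubes $q$,
\[
\sum_{\iota,q}\mone_{\{\iota\}\times q}(\iota(V),y)\,(U_{\iota,q}-U_{\iota,q^+}),
\]
taken coefficientwise, returns the coefficients of $U_{\iota(V),y_V(Q)}$. The indicators are again exact, because $\iota(V)$ is an integer and $y_V$ does not decrease distances. This stage has size $\lesssim n^\epsilon$. We now have $y$ and the coefficients of $\tilde P_Q\circ y_V^{-1}$, and block (c) evaluates $\tilde P_Q(x)$ within $\delta$.
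\end{proof}

\subsection{Prune the envelope of smooth functions}

The first lemma is a discrete form of semiconvexity.

\begin{lemma}\label{lem:semi}
Let $0<s\le2$, and let $\bar u$ be the maximum of finitely many $u_j\in H^s_1(I^d)$. Let $j(Q)$ attain the maximum at the center of $Q$. Then, with a constant depending only on $s$ and $d$,
\[
2^{-kd}\sum_{Q\in\mQ_k}\|\bar u-u_{j(Q)}\|_Q\lesssim2^{-ks}.
\]
\end{lemma}

\begin{proof}
For $s\le1$, both $\bar u$ and $u_{j(Q)}$ are $s$-H\"older, and the claim follows. Let $s>1$ and $\ell:=2^{-k}$. Extend the $u_j$ to $\R^d$ with uniformly bounded H\"older norms \cite[Chapter VI]{St70}. Then $\bar u$ is Lipschitz on $\R^d$. For each $x$, the tangent plane $a_x$ of a function maximal at $x$ satisfies
\begin{align}
a_x(x)=\bar u(x),\qquad \bar u(y)\ge a_x(y)-C|y-x|^s.\label{eq:support}
\end{align}

Let $z$ be the center of $Q$ and put $v:=\bar u-a_z$. Every $x\in Q$ is a convex combination of the $2d$ points $z\pm d\ell e_i$, where the $e_i$ are the coordinate vectors. Averaging \eqref{eq:support} over these points gives $v(x)\le\max_{i,\pm}v(z\pm d\ell e_i)+C\ell^s$. By \eqref{eq:support} at $z$, each of these $2d$ values is at least $-C\ell^s$, so we may replace the maximum by the sum. Since $\|u_{j(Q)}-a_z\|_Q\lesssim\ell^s$ and $\bar u\ge u_{j(Q)}$, we get
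\[
\|\bar u-u_{j(Q)}\|_Q\le\sum_{i\in[d]}\bigl(\bar u(z+d\ell e_i)-2\bar u(z)+\bar u(z-d\ell e_i)\bigr)+C\ell^s.
\]
Along each of the $\ell^{1-d}$ rows of cubes in direction $i$, the $i$-th summand telescopes to at most $2d$ first differences, each of which is $O(\ell)$. The sum over $Q$ is therefore $\lesssim\ell^{2-d}+\ell^{s-d}\lesssim\ell^{s-d}$.
\end{proof}

The next lemma is a qualitative form of the inequality in \cite{Yom11}. We include a short proof.

\begin{lemma}\label{lem:remez}
There is $C_0=C_0(d,r)$ with the following property. Divide $I^d$ into $b^d$ equal closed cubes. If a polynomial $P$ of degree at most $r$ satisfies $|P|\le1$ at some point of each of more than $C_0b^{d-1}$ of them, then its coefficients are bounded in terms of $d,r,b$.
\end{lemma}

\begin{proof}
By compactness of the cubes and of the unit sphere of polynomials, it suffices to show that the zeros of a polynomial $P\neq0$ meet at most $C_0b^{d-1}$ cubes.

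If a non-zero univariate polynomial $g$ of degree at most $r$ satisfies $|g(t)|\le\tau|g'(t)|$, then $t$ is within $r\tau$ of a complex root. This follows from the partial fraction expansion of $g'/g$. Apply it on the lines parallel to the axes, to $P$ and to each of its non-zero derivatives. By Fubini's theorem, outside a set $E\subset I^d$ of measure at most $C(d,r)\tau$ we have $P(x)\ne0$ and $|\partial^aP(x)|\le\tau^{-|a|}|P(x)|$ for all $a$. For such $x$, Taylor's formula gives
\[
|P(y)-P(x)|\le(e^{\|y-x\|_1/\tau}-1)|P(x)|.
\]
Take $\tau=2d/b$. Since $e^{1/2}<2$, a cube containing such an $x$ has no zero. So every cube with a zero lies in $E$, and there are at most $C(d,r)\tau b^d$ of them.
\end{proof}

\begin{lemma}\label{lem:prune}
If $\alpha>2$, every exponent larger than $\kappa_1$ is admissible.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$. We show that $\kappa_1+\theta$ is admissible. Put $\ell:=2^{-k}$, $\nu:=d(\alpha-2)/2$ and $W:=J^{1/(1+\nu)}$, so that $W^\nu=J/W=J^{\kappa_1}$.

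Suppose first that $W\ell\ge1$. Take a dyadic $w\le\ell$ with $w\asymp\ell^{\alpha/2}$, and apply Lemma \ref{lem:semi} with $s=2$ to the cubes $q$ of side $w$. For each $q$, select $j(q)$ together with the cube of level $k$ containing $q$. The integrated error is $\lesssim\ell^\alpha$, and there are at most $w^{-d}\asymp\ell^{-d-\nu}\le W^\nu\ell^{-d}$ pairs.

Now let $W\ell<1$. Fix a power of two $b\ge2$ with $b^\theta\ge C_0$, where $C_0$ is taken for degree $\lceil\alpha\rceil-1$. Put $T:=\lfloor\log_bW\rfloor$ and $\rho_t:=\ell b^{T-t}$ for $0\le t\le T$. Take a dyadic $w\le\ell$ with $w\asymp\ell W^{-(\alpha-2)/2}$.

\textit{Step 1. Lists and clusters.} Give each dyadic cube of side $\rho_0$ the list $[J]$. Suppose that $Q$ has side $\rho_t$ with $t<T$ and has received its list. For $j$ in the list, let $\pi(j)$ be the set of dyadic subcubes of side $\rho_{t+1}$ containing a point where $h_j=\bar h$. If $|\pi(j)|\le C_0b^{d-1}$, put $j$ in the lists of the cubes in $\pi(j)$. Divide the other indices into \textit{clusters} according to the set $\pi(j)$. There are at most $2^{b^d}$ clusters in $Q$.

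Select all pairs $(j,Q)$ with $Q\in\mQ_k$ and $j$ in the list of $Q$. Their number is at most
\[
J\rho_0^{-d}(C_0b^{d-1})^T\le J\ell^{-d}b^{-(1-\theta)T}\lesssim JW^{\theta-1}\ell^{-d}\le J^{\kappa_1+\theta}\ell^{-d}.
\]

\textit{Step 2. Pruning a cluster.} Let $\mC$ be a cluster in a cube $Q$ of side $\rho_t$, and fix $j_0\in\mC$. For $j\in\mC$, put
\[
u_j:=\rho_t^{-\alpha}(h_j-h_{j_0})\circ y_Q^{-1}.
\]
Its derivatives of order $\lceil\alpha\rceil-1$ have H\"older constant at most $2$. So $u_j$ is the sum of its Taylor polynomial and a function in $H^\alpha_C(I^d)$.

Each cube in $\pi(j)=\pi(j_0)$ contains a point where $h_j\ge h_{j_0}$ and a point where $h_j\le h_{j_0}$, and hence a zero of the difference. At the corresponding zeros of $u_j$, the Taylor polynomial is bounded by $C$. Lemma \ref{lem:remez} bounds its coefficients, and so $u_j\in H^2_{C'}(I^d)$ for a constant $C'$.

Apply Lemma \ref{lem:semi} to the $u_j$ and undo the scaling. For the dyadic cubes $q\subset Q$ of side $w$, we obtain indices $j(q)\in\mC$ with
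\begin{align}
\sum_{q\subset Q}w^d\,\Bigl\|\max_{j\in\mC}h_j-h_{j(q)}\Bigr\|_q\lesssim\vol(Q)\,\rho_t^{\alpha-2}w^2.\label{eq:cluster}
\end{align}
Select each $j(q)$ together with the cube of level $k$ containing $q$. Over all clusters, this adds $\lesssim Tw^{-d}\lesssim J^{\kappa_1}\log(2J)\,\ell^{-d}$ pairs.

\textit{Step 3. The error.} Given $x$, take $j$ with $h_j(x)=\bar h(x)$ and follow the cubes containing $x$. Either $j$ stays in their lists down to level $k$, and then $e_\mA(x)\le\ell^\alpha$, or it enters a cluster whose maximum at $x$ is $\bar h(x)$. Summing \eqref{eq:cluster} over all clusters gives
\[
\int e_\mA\lesssim\ell^\alpha+\sum_{t<T}\rho_t^{\alpha-2}w^2\lesssim\ell^\alpha+(W\ell)^{\alpha-2}w^2\lesssim\ell^\alpha.\qedhere
\]
\end{proof}

The rest of the proof uses only the following property of $\kappa$, which holds for $\kappa>\kappa_1$ by Lemma \ref{lem:prune}:
\begin{align}
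\kappa>\kappa_0,\ \text{ and if $\alpha>2$, some $\kappa'<\kappa$ is admissible.}\label{eq:cond}
\end{align}
We write $\delta_n=\delta_n(\kappa)$ and $r_n=r_n(\kappa)$. Since the loss is at most $4F^2$, we may assume $r_n<1$. Note that $n\delta_n\ge n^{d/(\alpha+d)}$. In particular $K\le M\le n$. We always apply Lemma \ref{lem:tree} with $c\ge3$ sufficiently large and $\epsilon$ sufficiently small.

\subsection{Approximate the pieces and the smooth parts}

By grouping its constraints according to coordinate and sign, we write a piece as an intersection of at most $2D$ sets
\begin{align}
\{x\in I^D:\ \pm x_i\ge\bar h(x_{-i})\},\label{eq:group}
\end{align}
where each $\bar h$ is the envelope of at most $J$ functions in $H^\alpha_F(I^d)$.

\begin{lemma}\label{lem:piece}
For each $R\in\mR_{\alpha,J}$, a tame network of size $\lesssim n\delta_n/\log n$ equals $\mone_R$ outside a set of measure $\lesssim\delta_n$.
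\end{lemma}

\begin{proof}
For each envelope in \eqref{eq:group}, we construct tame networks $g_\mu$, whose number and total size are $\lesssim n\delta_n/\log n$, and a set $E\subset I^d$ such that
\begin{align}
\int_{I^d\setminus E}\bigl|\bar h-\max_\mu g_\mu\bigr|\lesssim\delta_n,\qquad\vol(E)\lesssim1/n.\label{eq:env}
\end{align}
This suffices. Indeed, consider $\eta(1-n\sum\eta(g_\mu(x_{-i})\mp x_i))$, where the sum runs over all the sets \eqref{eq:group} and all $\mu$. It equals $\mone_R(x)$ unless, for one of these sets, $x_{-i}\in E$ or
\[
|\pm x_i-\bar h(x_{-i})|\le\bigl|\bar h-\max_\mu g_\mu\bigr|(x_{-i})+1/n.
\]
By \eqref{eq:env}, such points have measure $\lesssim\delta_n$.

\textit{Case 1: $\delta_n=n^{-\bar\alpha/(\bar\alpha+d)}$.} Choose $k$ with $2^{-k\bar\alpha}\asymp\delta_n$. Take the tree of all cubes of level at most $k$, with $P_Q:=T_Qh_{j(Q)}$. By Lemma \ref{lem:semi} with $s=\bar\alpha$, the mean of $\|\bar h-P_Q\|_Q$ over level $i$ is $\lesssim2^{-i\bar\alpha}$. The same then holds for $\|P_Q-P_{Q^+}\|_Q$. By \eqref{eq:cost}, the cost at accuracy $\delta_n$ is $\lesssim2^{kd}\asymp n\delta_n$. Lemma \ref{lem:tree} gives a single network satisfying \eqref{eq:env}.

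\textit{Case 2: $\alpha>2$ and $\delta_n=(J^\kappa/n)^{\alpha/(\alpha+d)}<n^{-2/(2+d)}$.} Choose $k$ with $2^{-k\alpha}\asymp\delta_n$, so that $J^\kappa2^{kd}\asymp n\delta_n$. After dividing the functions by $F$, admissibility of $\kappa'$ provides a selection $\mA$. For $j\in[J]$ and $i\le k$, let $N_{ji}$ be the number of cubes of level $i$ paired with $j$, and let $\Omega_{ji}$ be their union. Put $\theta:=\min\{\kappa-\kappa',1/2\}$.

If $N_{ji}\geq1$, these cubes and their ancestors form a tree. At level $i'\le i$, its number of cubes is at most
\[
\min\{N_{ji},2^{i'd}\}\le N_{ji}^{1-\theta}2^{i'd\theta}.
\]
We apply Lemma \ref{lem:tree} to this tree twice. With $P_Q=T_Qh_j$ and accuracy $2^{-i\alpha}$, we approximate $h_j$ on $\Omega_{ji}$. With $P_Q=1$ at level $i$, $P_Q=0$ at the other levels, and a small constant accuracy, we obtain $\mone_{\Omega_{ji}}$ exactly after rounding by two more units. By \eqref{eq:cost}, both costs are $\lesssim N_{ji}^{1-\theta}2^{id\theta}$. Subtracting a multiple of $2^{-i\alpha}$ and using block (b), we get a network $g_{ji}$ such that, off the exceptional sets,
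\[
h_j-C2^{-i\alpha}\le g_{ji}\le h_j\ \text{ on }\Omega_{ji},\qquad g_{ji}=-F\ \text{ elsewhere}.
\]
Hence $0\le\bar h-\max_{j,i}g_{ji}\lesssim e_\mA$ off these sets. By H\"older's inequality in $j$ and a geometric sum in $i$, the total cost is at most a constant times
\[
\sum_{i\le k}\sum_{j\in[J]}N_{ji}^{1-\theta}2^{id\theta}\lesssim(J2^{kd})^\theta|\mA|^{1-\theta}\lesssim J^\kappa2^{kd}\asymp n\delta_n.
\]

It remains to bound the additive terms in Lemma \ref{lem:tree}, whose total is $\lesssim J(k+1)n^\epsilon$. The assumption of Case 2 gives $J^{d+2}\le n^{d\kappa_0/\kappa}$. Since $\kappa>\kappa_0$,
\[
n\delta_n\ge n^{\frac d{\alpha+d}}J^{\frac{\alpha-2}{\alpha+d}}=J\Bigl(\frac{n^d}{J^{d+2}}\Bigr)^{\frac1{\alpha+d}}\ge Jn^{\frac{d(1-\kappa_0/\kappa)}{\alpha+d}}.
\]
So $J(k+1)n^\epsilon\lesssim n\delta_n/\log n$ for small $\epsilon$. Also $J\le n$, so the exceptional sets have total measure $\lesssim1/n$. This proves \eqref{eq:env}.
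\end{proof}

\begin{lemma}\label{lem:approx}
For each $f^*\in\mF^K_{M,J,\alpha,\beta}$, there is a tame network $\dot f$ of size $\lesssim nr_n/\log n$ with $|\dot f|\le F$ and $\|\dot f-f^*\|^2_{L^2(P_X)}\lesssim r_n$.
\end{lemma}

\begin{proof}
Choose $\ell=2^{-k}$ with
\[
\ell\asymp\max\bigl\{(K^2n)^{-1/(2\beta+D)},\ (M/(K^2n))^{1/(2\beta+D-\gamma)}\bigr\}.
\]
Then
\begin{align}
K^2\ell^{2\beta}\lesssim r_n,\qquad\ell^{-D}+M\ell^{-(D-\gamma)}\lesssim nr_n.\label{eq:balance}
\end{align}

Say that $R_m$ \textit{cuts} a cube if the cube meets both $R_m$ and its complement. Such a cube meets the graph of one of the envelopes in \eqref{eq:group}. These envelopes are $\gamma$-H\"older with a constant independent of $J$. Hence $R_m$ cuts $\lesssim2^{i(D-\gamma)}$ cubes of level $i$.

For $m\in[M]$, let $g_m$ be the tree function with $P_Q=T_Qf_m$ on the tree consisting of $I^D$ and all children of the cubes of level less than $k$ cut by $R_m$. By \eqref{eq:cost}, its cost at accuracy $\ell^\beta$ is $\lesssim\ell^{-(D-\gamma)}$. Let $g_0$ be the tree function on all cubes of level at most $k$ with $P_{I^D}=0$ and
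\[
P_Q-P_{Q^+}=\sum_{m:\,Q^+\subset R_m}(T_Qf_m-T_{Q^+}f_m).
\]
The sum has at most $K$ terms, so the cost of $g_0$ at accuracy $K\ell^\beta$ is $\lesssim\ell^{-D}$.

Let $Q_0\supset\dots\supset Q_k$ be the cubes containing $x$. If $x\notin R_m$, then $m$ contributes nothing to $g_0(x)$. If $x\in R_m$, let $i$ be the first level with $Q_i\subset R_m$, or $i=k$ if there is none. Then $g_m(x)=T_{Q_i}f_m(x)$, and $m$ contributes $(T_{Q_k}f_m-T_{Q_i}f_m)(x)$ to $g_0(x)$. Therefore
\[
g_0(x)+\sum_m\mone_{R_m}(x)g_m(x)=\sum_m\mone_{R_m}(x)T_{Q_k}f_m(x)=f^*(x)+O(K\ell^\beta)\quad\text{a.e.}
\]

On the left side, replace the tree functions by the networks of Lemma \ref{lem:tree}, the indicators by those of Lemma \ref{lem:piece}, and the products by block (b). Clip the result to $[-F,F]$ and call it $\dot f$. Its error is $\lesssim K\ell^\beta$ outside a set of measure $\lesssim M\delta_n$, and at most $2F$ on that set. Its size is at most a constant times
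\[
\frac{\ell^{-D}+M\ell^{-(D-\gamma)}+Mn\delta_n}{\log n}+Mn^\epsilon.
\]
Both claims follow from \eqref{eq:balance} and $n\delta_n\ge n^{d/(\alpha+d)}$.
\end{proof}

\subsection{Bound the stochastic error and combine the results}

Choose $c_1,s,L_1$ so that $\dot f\in\mF_{NN}(S,B,L)$. We use the standard entropy count; compare \cite[Lemma 5]{SH20}. Hidden units with no non-zero incoming parameter can be deleted, so we may assume that all hidden widths equal $S\lesssim n$. There are $n^{O(S)}$ choices for the depth and the positions of the non-zero parameters. For each choice, the function is $n^{O(1)}$-Lipschitz in the parameters with respect to the supremum norm. Hence $\mF_{NN}(S,B,L)$ contains a $1/n$-net $\mF'$ with $\log|\mF'|\lesssim S\log n\lesssim nr_n$.

For $f\in\mF_{NN}(S,B,L)$, let $u:=f-f^*$ and $Z_f:=u(X)^2-2\xi u(X)$, and let $\bar Z_f$ be the sample mean of $Z_f$. The estimator $\hat f$ minimizes $\bar Z_f$. Put $\lambda:=1/(4\sigma^2+8F^2)$. Integrating out $\xi$ and using $|u|\le2F$, we obtain
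\begin{align*}
\Ep e^{-\lambda Z_f}&\le\Ep e^{-\lambda u(X)^2/2}\le1-\lambda\|u\|^2_{L^2(P_X)}/4,\\
\Ep e^{\lambda Z_f}&\le\Ep e^{3\lambda u(X)^2/2}\le1+3\lambda\|u\|^2_{L^2(P_X)}.
\end{align*}
By Chernoff's bound, a union bound and Gaussian concentration, the following hold together with probability at least $1-3e^{-t}$:
\begin{gather*}
\bar Z_f\ge\tfrac14\|f-f^*\|^2_{L^2(P_X)}-\frac{\log|\mF'|+t}{\lambda n}\quad\text{for all }f\in\mF',\\
\bar Z_{\dot f}\le3\|\dot f-f^*\|^2_{L^2(P_X)}+\frac t{\lambda n},\qquad\frac1n\sum_i|\xi_i|\le\sigma\bigl(1+\sqrt{2t/n}\bigr).
\end{gather*}
Take $f\in\mF'$ within $1/n$ of $\hat f$. On this event, $\bar Z_f\le\bar Z_{\hat f}+C(1+t)/n\le\bar Z_{\dot f}+C(1+t)/n$. Therefore
\[
\|\hat f-f^*\|^2_{L^2(P_X)}\lesssim\|\dot f-f^*\|^2_{L^2(P_X)}+\frac{\log|\mF'|+1+t}{n}\lesssim r_n+\frac tn.
\]
The last assertions of the theorem follow by integrating in $t$ and by taking $t=2\log n$. \qed

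\section{Proof of Theorem \ref{thm:lower}}

We use Assouad's method \cite[Chapter 2]{Ts09} in the following form. Suppose that the class contains, up to null sets, the functions $f_0+\sum_\mu\omega_\mu\psi_\mu$ for all $\omega_\mu\in\{0,1\}$, where the $\psi_\mu$ have disjoint supports and $\|\psi_\mu\|_{L^2}^2\lesssim1/n$. Then the minimax risk is $\gtrsim\sum_\mu\|\psi_\mu\|^2_{L^2}$. Indeed, changing one $\omega_\mu$ changes the law of the sample by a bounded Kullback--Leibler divergence. Under the uniform prior, every test of $\omega_\mu$ thus errs with probability bounded away from zero.

We treat the three terms separately. Unused pieces are empty, and $a\in(0,1)$ is a small constant which keeps the H\"older norms and $\|f^*\|_{L^\infty}$ below $F$. Fix a non-zero smooth function $\phi$ supported in the interior of $I^D$.

\textbf{Step 1. Overlapping pieces.}
Take $\ell=2^{-k}\asymp\min\{(K^2n)^{-1/(2\beta+D)},K^{-1/\beta}\}$. For $m\le K$, let $R_m=I^D$ and $f_m=a\ell^\beta\sum_{Q\in\mQ_k}\omega_Q\,\phi\circ y_Q$. Each perturbation has squared norm $\asymp K^2\ell^{2\beta+D}\lesssim1/n$. The risk is thus $\gtrsim K^2\ell^{2\beta}$, which has the order of the first term truncated at one.

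\textbf{Step 2. Thin pieces.}
Take $\ell=2^{-k}\le1/2$ with $\ell\asymp\min\{1,(M/n)^{1/(2\beta+D-\gamma)}\}$. Let $h=0$ if $\alpha\ge1$, and $h(x_{-D})=\frac14\ell^{\alpha-1}\operatorname{dist}(x_1,2\ell\Z)$ if $\alpha<1$. In both cases $h\in H^\alpha_{1/4}(I^d)$. Put
\[
R_m:=\Bigl\{x\in I^D:\ \frac{m-1}M\le x_D-h(x_{-D})\le\frac mM\Bigr\},\qquad f_m:=a\ell^\beta\sum_{Q\in\mQ_k}\omega_{m,Q}\,\phi\circ y_Q .
\]
We have $\vol(R_m\cap Q)\lesssim\ell^{D-\gamma}/M$. For $\alpha\ge1$, this follows by integrating in $x_D$. For $\alpha<1$, it follows by integrating in $x_1$, since $h$ has constant slope $\pm\ell^{\alpha-1}/4$ on $Q$. Each perturbation therefore has squared norm $\lesssim1/n$. The pieces are disjoint up to null sets and cover $\{x_D\ge1/2\}$, so the squared norms add up to $\gtrsim\ell^{2\beta}$. This gives the second term truncated at one.

\textbf{Step 3. Boundaries with many caps.}
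Let $J_*:=\min\{J,n^{d/(d+2)}\}$. Put $q:=1$ if $\alpha\le2$ or $J_*<2^d+2$, and $q:=\lfloor(J_*-2)^{1/d}\rfloor\ge2$ otherwise. Define
\[
N:=\bigl\lceil(nq^{\alpha-2})^{1/(\alpha+d)}\bigr\rceil,\qquad\rho:=q/N,\qquad\delta:=\rho^\alpha/q^2 .
\]
Since $q^{d+2}\le n$, we have $\rho\le1$ and $\delta\le1$. Also $\delta\asymp N^d/n\asymp\delta_n(\kappa_0)$.

Let $z$ range over the centers of the $N^d$ cubes of side $1/N$ in $I^d$. Fix a smooth $\varphi$ on $\R^d$, supported in $\{|y|\le1/2\}$, with $0\le\varphi(y)\le(1-|y|^2)_+$ and $\varphi(y)=1-|y|^2$ for $|y|\le1/4$. If $q=1$, put $\bar h_\omega(x):=a\rho^\alpha\sum_z\omega_z\varphi((x-z)/\rho)$.

If $q\ge2$, divide the centers into $q^d$ classes by their grid coordinates modulo $q$. Let $\tau:=(4q)^{-2}$, and for each class $\mC$ put
\[
h_\mC(x):=a\rho^\alpha\Bigl((1+\tau)\sum_{z\in\mC}\omega_z\varphi\bigl((x-z)/\rho\bigr)-1\Bigr).
\]
The bumps within a class do not overlap, so $h_\mC\in H^\alpha_1(I^d)$. The envelope of these functions and the zero function is
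\[
\bar h_\omega(x)=a\rho^\alpha\sum_z\omega_z\bigl(\tau-(1+\tau)|x-z|^2/\rho^2\bigr)_+ .
\]
Each cap in this sum has radius at most $1/(4N)$ and of order $1/N$.

In both cases $0\le\bar h_\omega\le\delta$, and each $\omega_z$ switches on its own cap, of volume $\asymp\delta N^{-d}\asymp1/n$. Let $M':=\min\{M,\lfloor1/\delta\rfloor\}$. For $m\le M'$, take $f_m=1$ and
\[
R_m:=\Bigl\{x\in I^D:\ \frac{m-1}{M'}+\bar h_{\omega^{(m)}}(x_{-D})\le x_D\le\frac m{M'}\Bigr\},
\]
with a separate vector $\omega^{(m)}$ for each $m$. These pieces are disjoint up to null sets. Each uses two basis pieces if $q=1$, and $q^d+2\le J$ otherwise. The risk is $\gtrsim M'\delta\asymp\min\{1,M\delta_n(\kappa_0)\}$.

If $J=M=1$, the upper constraint in Step 3 is void, and Step 2 is unnecessary because the first term dominates the second. \qed

\section{Proof of Theorem \ref{thm:exponent}}

Step 3 above with $M=1$ uses only indicators of pieces. Taking $n\ge J^{(d+2)/d}$ and $J\to\infty$ gives $\kappa^*\ge\kappa_0$. Theorem \ref{thm:upper} with $M=1$ and $\beta$ large gives $\kappa^*\le\kappa_1$. This settles the case $\alpha\le2$.

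Let $\alpha>2$ and suppose that \eqref{eq:kstar} holds for $\kappa$. In view of \eqref{eq:cond}, it suffices to show that every exponent larger than $\kappa$ is admissible.

\textbf{Step 1. From risk to entropy.}
Let $\mE_J$ be the set of envelopes of $J$ functions in $H^\alpha_1(I^d)$, with the $L^1$ distance, and let $\mN(\delta,\mE_J)$ be its covering number. Associate with $\bar h$ the piece $\{x_D\ge(1+\bar h(x_{-D}))/2\}$. The squared $L^2(P_X)$ distance of two such indicators is comparable to the distance of the envelopes.

Let $\delta\le2$, and consider $N\ge2$ envelopes which are $\delta$-separated and lie in a ball of radius $2\delta$. Take $n=\lceil CJ^\kappa\delta^{-(\alpha+d)/\alpha}\rceil$ with $C$ large. By \eqref{eq:kstar} and Markov's inequality, some test identifies each of them with error probability at most $1/2$. The pairwise Kullback--Leibler divergences are $\lesssim n\delta$, so Fano's inequality gives $\log N\lesssim1+n\delta\lesssim J^\kappa\delta^{-d/\alpha}$. This bounds the number of $\delta$-balls needed to cover a $2\delta$-ball. Multiplying over dyadic scales yields
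\begin{align}
\log\mN(\delta,\mE_J)\lesssim J^\kappa\delta^{-d/\alpha}\qquad(\delta>0).\label{eq:entropy}
\end{align}
The same bound holds for packing numbers and, by scaling, for any fixed H\"older radius.

\textbf{Step 2. From entropy to a selection at one level.}
Fix $h_1,\dots,h_J$, a level $i$, and $\epsilon\in(0,1]$. Put $t_i:=2^{-i\alpha}$. We construct $\mA_i\subset[J]\times\mQ_i$ with
\begin{align}
|\mA_i|\lesssim J^\kappa\epsilon^{-d/\alpha},\qquad t_i\vol(E_i)\lesssim\epsilon,\label{eq:level}
\end{align}
where $E_i$ is the set of $x$ for which no $(j,Q)\in\mA_i$ satisfies $x\in Q$ and $h_j(x)>\bar h(x)-t_i$.

Divide $\mQ_i$ into at most $3^d$ classes by grid coordinates modulo $3$. It suffices to treat one class $\mC$, with union $\Omega$. Let $\varphi_Q$ be rescaled copies of a smooth $[0,1]$-valued function, equal to one on $Q$ and supported inside the concentric cube of triple side. For $A\subset[J]\times\mC$, put
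\[
\bar h^A:=\max_j\Bigl(h_j-t_i\sum_{Q\in\mC:\,(j,Q)\notin A}\varphi_Q\Bigr).
\]
This is an envelope of $J$ functions in $H^\alpha_C(I^d)$. On $Q\in\mC$, it equals the maximum of $\bar h-t_i$ and the functions $h_j$ with $(j,Q)\in A$. For $0\le\lambda\le1$, define
\[
\Phi(\lambda):=\min_A\Bigl\{\int_\Omega(\bar h-\bar h^A)+\lambda|A|\Bigr\},
\]
and let $A=A_\lambda$ be a minimizer.

For $a\in A$, minimality shows that $u_a:=\bar h^A-\bar h^{A\setminus\{a\}}\ge0$ has $\int_\Omega u_a\ge\lambda$. At a point of $\Omega$ where $u_a>0$, the pair $a$ is the unique maximizer in the above description of $\bar h^A$. So the sets $\Omega\cap\{u_a>0\}$ are disjoint. Moreover, if $A',A''\subset A$ and $a\in A'\setminus A''$, then $\bar h^{A'}-\bar h^{A''}\ge u_a$ on $\Omega\cap\{u_a>0\}$. Hence
\[
\|\bar h^{A'}-\bar h^{A''}\|_{L^1}\ge\lambda|A'\triangle A''|.
\]

By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Ts09}, if $|A|\ge8$ there are at least $2^{|A|/8}$ subsets of $A$ whose pairwise symmetric differences have at least $|A|/8$ elements. For $\lambda>0$, \eqref{eq:entropy} then gives $|A|\lesssim J^\kappa(\lambda|A|)^{-d/\alpha}$. Whether or not $|A|\geq 8$, we conclude that
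\[
|A_\lambda|\lesssim(J^{\kappa\alpha}\lambda^{-d})^{1/(\alpha+d)}.
\]
The function $\Phi$ is continuous and piecewise linear, $\Phi(0)=0$, and $\Phi'(\lambda)=|A_\lambda|$ wherever the derivative exists. Integration gives $\Phi(\lambda)\lesssim(J^\kappa\lambda)^{\alpha/(\alpha+d)}$.

Take $\lambda=J^{-\kappa}\epsilon^{(\alpha+d)/\alpha}$. Then $\Phi(\lambda)\lesssim\epsilon$ and $|A_\lambda|\lesssim J^\kappa\epsilon^{-d/\alpha}$. Let $\mA_i$ be the union of these minimizers over the classes. Since $\bar h-\bar h^{A_\lambda}=t_i$ on $E_i\cap\Omega$, we obtain \eqref{eq:level}.

\textbf{Step 3. Combine the levels.}
Given $k$, let $i_0:=\max\{0,k-\lceil\log_2J\rceil\}$. If $i_0>0$, select all pairs of level $i_0$; there are $J2^{i_0d}\le2^{kd}$ of them. If $i_0=0$, select the pair $(1,I^d)$. Either choice ensures $e_\mA\le3t_{i_0}$.

Add the sets $\mA_i$ for $i_0<i\le k$, with $\epsilon=t_k/\lceil\log_2(2J)\rceil$. Outside $E_i$ we have $e_\mA\le2t_i$. For a given $x$, consider the largest $i\in(i_0,k]$ with $x\notin E_i$, or $i=i_0$ if there is none. Then $e_\mA(x)\le3t_i$, and either $i=k$ or $x\in E_{i+1}$. Thus
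\[
e_\mA\le3t_k+3\cdot2^\alpha\sum_{i_0<i\le k}t_i\mone_{E_i}.
\]
By \eqref{eq:level}, $\int e_\mA\lesssim2^{-k\alpha}$ and $|\mA|\lesssim J^\kappa(\log 2J)^{1+d/\alpha}2^{kd}$. Hence every exponent larger than $\kappa$ is admissible. \qed

\section{Proof of Proposition \ref{prop:dim}}

Let $\kappa$ satisfy \eqref{eq:kstar}, so that \eqref{eq:entropy} holds. We construct quadratic functions which attain their envelope at many separated places along lines. Put $d':=d-1\ge2$. For a large integer $G$, let $P:=\lceil G^{2d/(\alpha-2)}\rceil$ and $N:=PG$, so that $P^\alpha\asymp(NG^{d'})^2$.

\textbf{Step 1. Separated vectors.}
For $b\in\Z^{d'}\setminus\{0\}$, the set of $v\in I^{d'}$ with $|b\cdot v|<cG^{1-d'}$ has measure at most $2cG^{1-d'}/\|b\|_\infty$. Since $d'\ge2$, the sum of these measures over $\|b\|_\infty\le G$ is at most $1/2$ for a small constant $c\le1$. The rest of $I^{d'}$ contains a $G^{-d'}$-separated set $V$ with $|V|\asymp G^{(d')^2}$. The vectors
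\[
w_{a,v}:=(-a\cdot v/G,\ v)\in\R^d,\qquad a\in[G]^{d'},\ v\in V,
\]
are then bounded and $cG^{-d'}$-separated.

\textbf{Step 2. The quadratic functions.}
Write $x=(t,y)\in I\times I^{d'}$. For $\zeta=(\zeta_1,\zeta')\in\R\times\R^{d'}$, put $\Pi_a\zeta:=\zeta'-\zeta_1a/G$, so that $v\cdot\Pi_a\zeta=w_{a,v}\cdot\zeta$. Let $\epsilon$ be a small constant. For $b\in\Z^{d'}$ with $\|b\|_\infty\le N$, set $u:=Ny-Pta-b$ and
\[
p_{a,v,b}(x):=N^{-2}\bigl(2\epsilon\,v\cdot u-\epsilon^2|w_{a,v}|^2-|u-\epsilon\Pi_aw_{a,v}|^2\bigr).
\]
These are quadratic polynomials with bounded coefficients. Their number is
\[
J\asymp G^{dd'}N^{d'}=P^{d-1}G^{d^2-1}.
\]

Fix $i\in[P-1]$ and $z\in[N-1]^{d'}$, and use the local coordinate $\zeta:=N(x-(i/P,z/N))$. Then $u=(z-ia-b)+\Pi_a\zeta$. For $b=z-ia$, which is an allowed value,
\[
N^2p_{a,v,b}=|\zeta|^2-|\zeta-\epsilon w_{a,v}|^2-|\Pi_a(\zeta-\epsilon w_{a,v})|^2.
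\]
For any other $b$ and $|\zeta|\lesssim\epsilon$, we have $|u|\ge1/2$ and $N^2p_{a,v,b}\le-1/10$, provided that $\epsilon$ is small. By Step 1, there is therefore a constant $c'>0$ such that, on the ball
\[
\{x:\ |\zeta-\epsilon w_{a,v}|\le c'G^{-d'}\},
\]
the function $p_{a,v,z-ia}$ exceeds all the others by $\gtrsim(NG^{d'})^{-2}\asymp P^{-\alpha}$. These balls are disjoint and lie in $I^d$, and $|Pt-i|\le1/4$ on each of them. There are $\asymp PJ$ balls of equal volume, and their total volume is $\asymp PJ(NG^{d'})^{-d}\asymp1/G$.

\textbf{Step 3. The packing.}
Let $\varphi$ be a smooth $[0,1]$-valued function, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Add to $p_{a,v,b}$ the function
\[
c''P^{-\alpha}\sum_i\omega_{i,a,v,b}\,\varphi(Pt-i),\qquad\omega_{i,a,v,b}\in\{0,1\}.
\]
The H\"older norms stay bounded. For a small constant $c''$, the maximizer on each ball is unchanged, and each ball has its own bit, which raises the envelope there by $c''P^{-\alpha}$. The Varshamov--Gilbert bound gives a packing with log-cardinality $\gtrsim PJ$ and separation $\gtrsim P^{-\alpha}/G$. By \eqref{eq:entropy}, $PJ\lesssim J^\kappa P^dG^{d/\alpha}$, that is,
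\[
J^\kappa\gtrsim G^{d^2-1-d/\alpha}.
\]
Now $J\asymp G^\mu$ with $\mu=(d-1)(D\alpha-2)/(\alpha-2)$, and $\kappa_0\mu=d^2-1-2(d-1)/\alpha$. Letting $G\to\infty$ gives $\kappa\ge\kappa_0+(d-2)/(\alpha\mu)$, which is the stated bound. \qed

\end{document}
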